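# Expectile Matrix Factorization: The Sharp Isometry Threshold and Recovery with Sample Size Linear in the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectile matrix factorization fits a low-rank matrix under an asymmetric squared loss. Zhu, Niu, Kong and Li proposed alternating minimization from a spectral start, with a noiseless guarantee that requires a restricted isometry constant of order $1/(\tau^2k\kappa^4)$. Here $k$ is the rank, $\kappa$ is the condition number, and $\tau$ is the ratio of the two weights of the loss. We show that the correct threshold for this algorithm is, up to an absolute constant, $1/(\tau\chi)$, where $\chi=\|M^*\|_F/\sigma_k\le\kappa\sqrt k$. For Gaussian measurements we go beyond this threshold: $O((m+n)\chi^2)$ observations of an $m\times n$ matrix give exact recovery at every expectile level, at a linear rate independent of the level and without resampling. Even for least squares, this improves the bound $O((m+n)k\kappa^2)$ known for spectrally initialized gradient and Gauss–Newton methods. The result extends to skewed and heavy-tailed noise, with an error of the minimax order.

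## 1 Introduction

Low-rank matrix estimation asks for a matrix $M^*\in\mathbb R^{m\times n}$ of rank $k$ given $p$ linear observations. In applications such as recommendation and latency prediction, the observations are often skewed. For such data, Zhu et al. (2017) introduced *expectile matrix factorization* (EMF), which uses the asymmetric squared loss of Newey and Powell (1987). They minimize this loss over the two factors in turn, starting from a truncated singular value decomposition.

Their main theorem, which builds on Zhao, Wang, and Liu (2015), asserts linear convergence for noiseless data under the restricted isometry property (RIP). With the constants of their appendix, it requires $\delta_{2k}\lesssim1/(\tau^2k\kappa^4)$. For bounded $\kappa$ they state a sample size of order $\tau^2k^3n\log n$.

Much more is known for the symmetric loss. Write $d=m+n$. Alternating least squares converges when $\delta_{2k}\lesssim1/(k\kappa^2)$, and hence from $O(k^3\kappa^4d)$ Gaussian observations (Jain, Netrapalli, and Sanghavi 2013). In rank one it also converges from a random start (Lee and Stöger 2023). Riemannian and scaled gradient descent need only $\delta\lesssim1/(\kappa\sqrt k)$ (Wei et al. 2016; Tong, Ma, and Chi 2021), which still costs $k^2\kappa^2d$ observations.

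Stöger and Zhu (2025) reduced the sample size to $O(k\kappa^2d)$ for gradient descent on positive semidefinite matrices, and under noise they came within a factor $\kappa$ of the minimax error. The same sample size was then obtained for Riemannian gradient descent (Cai, Wu, and Xia 2025), scaled gradient descent (Li and Huang 2026) and Riemannian Gauss–Newton (Wu et al. 2026). The last two papers still list a cubic dependence on the rank for alternating minimization. Methods that iterate on the full matrix, alone or as a warm start, need only $O(kd)$ observations (Jain, Meka, and Dhillon 2010; Tu et al. 2016). None of these results covers an asymmetric loss.

We make three contributions, all for the unmodified algorithm of Zhu et al. *First*, we prove that $\delta_{2k}\le1/(6\tau\chi)$ suffices for linear convergence. *Second*, we show that this condition is necessary up to an absolute constant, for every expectile level and every spectrum. *Third*, we prove that for Gaussian measurements the level disappears from both the sample size and the rate. The sample size is $O(\chi^2d)$, and the guarantee is stable under noise.

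The third result treats alternating minimization as perturbed subspace iteration, following Jain, Netrapalli, and Sanghavi (2013) and Hardt (2014). From Stöger and Zhu (2025) we take the idea of isolating one Gaussian direction for each point of a net. Our argument departs from theirs in two ways. We compare two runs of the actual algorithm instead of constructing virtual sequences, which lets us handle a nonlinear, implicitly defined update. We also control the perturbation only modulo multiples of $M^*$, which is what replaces $k\kappa^2$ by $\chi^2$.

**Notation.** We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and
$$\|X\|_{(r)}=\max\{\langle X,W\rangle:\operatorname{rank}W\le r,\ \|W\|_F\le1\}.$$
All projectors are orthogonal. If a projector $P$ has rank $r$, then $\|PX\|_F\le\|X\|_{(r)}\le\sqrt r\|X\|_2$. The operator $U\otimes V$ maps $Z$ to $\langle V,Z\rangle U$.

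## 2 Expectile Matrix Factorization

Let $M^*$ have rank $k$ and singular values $\sigma_1\ge\dots\ge\sigma_k>0$. We observe
$$b_i=\langle A_i,M^*\rangle+\varepsilon_i,\qquad i=1,\dots,p,$$
and write $\mathcal A(M)=(\langle A_i,M\rangle)_{i\le p}$. For a level $\omega\in(0,1)$, let $\rho_\omega(t)=|\omega-\mathbb 1(t<0)|\,t^2$. EMF minimizes
$$F(M)=\sum_{i=1}^p\rho_\omega(b_i-\langle A_i,M\rangle)$$
over $M=XY^{\sf T}$ with $X\in\mathbb R^{m\times k}$ and $Y\in\mathbb R^{n\times k}$.

Put $w_-=\min(\omega,1-\omega)$ and $w_+=1-w_-$, and define
$$\tau=\frac{w_+}{w_-},\qquad \kappa=\frac{\sigma_1}{\sigma_k},\qquad\chi=\frac{\|M^*\|_F}{\sigma_k}\in[\sqrt k,\ \kappa\sqrt k].$$
The noise enters through two numbers:
$$\nu^2=\frac1p\sum_i\varepsilon_i^2,\qquad q=\frac1p\,\#\{i:(2\omega-1)\varepsilon_i\ge0\}.$$
Thus $q$ is the fraction of errors that vanish or fall on the more heavily weighted side. Without noise, $\nu=0$ and $q=1$.

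## 3 Algorithm and Theoretical Results

**Algorithm 1** (Zhu et al. 2017).

1. Let $\bar X$ consist of the top $k$ left singular vectors of $\sum_ib_iA_i$.
2. Repeat $T$ times:
   - $Y\leftarrow\arg\min_YF(\bar XY^{\sf T})$ and $\bar Y\leftarrow\mathtt{QR}(Y)$;
   - $X\leftarrow\arg\min_XF(X\bar Y^{\sf T})$ and $\bar X\leftarrow\mathtt{QR}(X)$.
3. Output $M^{(T)}=X\bar Y^{\sf T}$.

Here $\mathtt{QR}$ returns $k$ orthonormal columns whose span contains the columns of its argument. We begin with deterministic measurements.

**Assumption 1 ($2k$-RIP).** Every $M$ of rank at most $2k$ satisfies $\big|\|\mathcal A(M)\|_2^2-\|M\|_F^2\big|\le\delta_{2k}\|M\|_F^2$.

**Theorem 1.** *Let $\varepsilon=0$ and $\delta_{2k}\le1/(6\tau\chi)$. Then for all $T\ge1$,*
$$\|M^{(T)}-M^*\|_F\le\frac{\sigma_k}{2\sqrt\tau}\Big(1-\frac1{6\tau}\Big)^T.$$

This relaxes $1/(\tau^2k\kappa^4)$ to at least the order $1/(\tau\kappa\sqrt k)$. (Theorem 2 of Zhu et al. prints the ratio of the weights inverted. We follow their Theorem 1, from which it is derived.) Both the hypothesis and the rate have the right order.

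**Theorem 2.** *Let $\omega\in(0,1)$ and $\varepsilon=0$.*

*(a) There is an absolute constant $C_*$ with the following property. For every $M^*$ of rank $k<\min(m,n)$ with $\tau\chi>C_*$, there are measurements with $\delta_{2k}\le C_*/(\tau\chi)$ for which $M^{(T)}=M^{(1)}\ne M^*$ for all $T\ge1$.*

*(b) For every sufficiently small $\delta>0$, there is a rank-one instance with $\delta_2=\delta$ for which $\lim_T\|M^{(T)}-M^*\|_F^{1/T}\ge1-12/\tau$.*

The appendix of Zhu et al. claims an arbitrarily small contraction factor once $\delta_{2k}$ is small enough. Part (b) shows that this cannot hold for large $\tau$. Their argument bounds a weighted sum of terms of both signs by $w_+$ times the unweighted sum, which is not valid.

By Theorem 2, an analysis based on the RIP alone must pay for the asymmetry. For random measurements it gives a sample size of order $kd/\delta_{2k}^2\asymp\tau^2k\chi^2d$. Our main result removes the factor $\tau^2k$ for Gaussian measurements.

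**Theorem 3.** *For every $\lambda_0\in(0,1]$ there are constants $C_1,C_2$, depending only on $\lambda_0$, such that the following holds. Fix $M^*$, $\omega\in(0,1)$ and $\varepsilon\in\mathbb R^p$ with $\max(q,2w_-)\ge\lambda_0$. Let the entries of $A_1,\dots,A_p$ be independent standard Gaussians, and suppose*
$$p\ge C_1\,d\,\frac{\|M^*\|_F^2+\nu^2}{\sigma_k^2}.$$
*Then, with probability at least $1-2e^{-d}$, for all $T\ge1$,*
$$\|M^{(T)}-M^*\|_F\le\varrho^T\|M^*\|_F+C_2\,\nu\sqrt{\frac{kd}p},\qquad\text{where }\ \varrho=C_2\frac{kd}p\log\frac p{kd}\le\frac14 .$$
*In particular, without noise the constants are absolute, and $p\ge C_1\chi^2d$ gives exact recovery at any level $\omega$.*

When $\chi^2=O(k)$, the sample size has the order of the number of degrees of freedom. This includes ill-conditioned matrices. For singular values $(\sqrt k,1,\dots,1)$ we need $O(kd)$ observations, whereas $k\kappa^2d=k^2d$.

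Random noise independent of the measurements is covered by conditioning. It enters only through $\nu$ and $q$, so it may be skewed or heavy-tailed. It need not be centered, because the measurements are. If a fixed fraction of the errors has each sign, the constants do not depend on $\omega$. The error $\nu\sqrt{kd/p}$ contains no factor $\kappa$, and it is the minimax order for Gaussian noise (Candès and Plan 2011).

## 4 Concluding Remarks

We have determined, up to an absolute constant, the isometry constant that spectrally initialized alternating minimization requires under the expectile loss. For Gaussian measurements the same algorithm does better than this worst case: its sample size is linear in the rank, and asymmetry has no cost in the noiseless setting. We do not know whether the dependence on $\chi$ in Theorem 3 is necessary. Its proof uses Gaussianity and does not cover matrix completion.

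## Preliminaries

**Lemma 1** (Lemma 3.1 of Candès and Plan 2011). *The set of $m\times n$ matrices of rank at most $r$ and unit Frobenius norm contains an $\alpha$-net of itself of size at most $(9/\alpha)^{(d+1)r}$.*

**Lemma 2** (Warren's bound, as in Goldberg and Jerrum 1995). *If $p\ge\ell$, then $p$ real polynomials of degree at most $2$ in $\ell$ variables realize at most $(16ep/\ell)^\ell$ sign patterns in $\{-1,0,1\}^p$.*

We also use symmetrization, Bernstein's inequality and the following fact (Vershynin 2018). The unit spheres of $\mathbb R^m$ and $\mathbb R^n$ have $1/4$-nets whose product $\mathcal N$ satisfies
$$|\mathcal N|\le9^d,\qquad\|X\|_2\le2\max_{(x,y)\in\mathcal N}|x^{\sf T}Xy|\quad\text{for all }X.\tag{1}$$

## Proofs

### Roadmap

Unless stated otherwise, we rescale $M^*$ and $\varepsilon$ so that $\sigma_k=1$ and $\|M^*\|_F=\chi$. Let $H=\sum_ib_iA_i$ in Theorems 1 and 2, and $H=\frac1p\sum_ib_iA_i$ in Theorem 3. Let $M_0$ be its rank-$k$ truncation.

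For $t\ge1$, let $M_t$ be the product of the factors after the $t$-th minimization, so that $M^{(T)}=M_{2T}$. Let $P_t$ be the rank-$k$ projector onto the span of the factor held fixed in that minimization. For odd $t$, the matrix $M_t$ minimizes $F$ subject to $M=P_tM$. Put
$$Z_t=M^*-M_t,\qquad s_t=\|Z_t\|_F,\qquad S_t=(I-P_t)M^*.$$
For even $t$ the projector acts on the right. We write each step for odd $t$; the even case follows by transposition. Since $M_{t-1}$ is feasible at step $t$, the values $F(M_t)$ are nonincreasing.

Theorems 1 and 2 are proved directly at the end. The rest of this roadmap concerns Theorem 3. Let $\theta=2\omega-1$ and $\psi(t)=\rho_\omega'(t)=t+\theta|t|$, which is 2-Lipschitz. Define
$$L(Z)=\frac1pF(M^*-Z),\qquad G(Z)=\nabla L(Z)=\frac1p\sum_i\psi(\varepsilon_i+\langle A_i,Z\rangle)A_i .$$
Gaussian integration by parts gives $\mathbb E\,G(Z)=\lambda(\|Z\|_F)Z$, where
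$$\lambda(s)=\frac1p\sum_i\big[1+\theta\,(2\Phi(\varepsilon_i/s)-1)\big].$$
Here $\Phi$ is the standard normal distribution function, and $\lambda(0)$ is defined by continuity. Each summand lies in $[2w_-,2]$ and is at least $1$ when $\theta\varepsilon_i\ge0$. Hence $\lambda_0\le\lambda\le2$. Set
$$N(Z)=G(Z)-\lambda(\|Z\|_F)Z,\qquad E(Z)=\frac{N(Z)}{\lambda(\|Z\|_F)}.$$
Write $E_0=H-M^*$, and $E_t=E(Z_t)$ for $t\ge1$. The optimality condition $P_tG(Z_t)=0$ becomes
$$M_t=P_t(M^*+E_t),\qquad Z_t=S_t-P_tE_t.\tag{2}$$
So the algorithm is subspace iteration with perturbations $E_t$. The first lemma gives uniform bounds on them.

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Put*
$$\eta=C_0\sqrt{\tfrac{kd}p\log\tfrac p{kd}},\qquad\xi=C_0\,\nu\sqrt{\tfrac{kd}p}.$$
*If $p/(kd)$ exceeds an absolute constant, then with probability at least $1-e^{-d}$ all $Z,Z'$ of rank at most $4k$ satisfy:*

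- (R1) $\|N(Z)-N(Z')\|_{(4k)}\le\eta\|Z-Z'\|_F$;
- (R2) $\frac12\|Z\|_F^2\le\frac1p\|\mathcal A(Z)\|_2^2\le2\|Z\|_F^2$;
- (R3) $\|N(0)\|_{(4k)}\le\xi$;
- (R4) $\|E_0\|_2\le C_0(\chi+\nu)\sqrt{d/p}$.

Call a design $(A_i)_{i\le p}$ *regular* if it satisfies (R1)–(R4). For a regular design each minimization has a unique solution, by (R2). Fix
$$\zeta=\frac1{100},\qquad\gamma=\frac{\lambda_0}{4000},\qquad\phi=\frac{5\xi}{\gamma\lambda_0^2}.$$
Since $p\ge C_1d(\chi^2+\nu^2)\ge C_1kd$, we may take $C_1$ so large that $\eta\le\gamma\lambda_0^2/5$ and (R4) gives $\|E_0\|_2\le\zeta$.

**Lemma 4.** *For a regular design, and $Z,Z'$ of rank at most $4k$ with $\|Z\|_F>\phi$,*
$$\|E(Z)\|_{(4k)}\le\gamma\|Z\|_F,\qquad\|E(Z)-E(Z')\|_{(4k)}\le\gamma\|Z-Z'\|_F .$$

These bounds alone do not suffice, because $s_1$ can be of order $\sqrt k$. We need control in the spectral norm. A small multiple of $M^*$ does not disturb subspace iteration, so we use the seminorm
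$$[X]=\min_{\mu\in\mathbb R}\|X-\mu M^*\|_2 .$$
Call a pair $(P,E)$ *admissible* if $P$ is a rank-$k$ projector with $\|(I-P)M^*\|_2\le2\zeta$, and $E=\mu M^*+E^\circ$ with $|\mu|\le1/10$ and $\|E^\circ\|_2\le\zeta$.

**Lemma 5.** *Let $P$ be a rank-$k$ projector with $\|(I-P)M^*\|_2\le2\zeta$.*

*(a) Every $w$ in the column space of $M^*$ satisfies $\|Pw\|_2\ge0.98\|w\|_2$. Every rank-$k$ projector $P'$ satisfies $\|P-P'\|_F\le2\|(P-P')M^*\|_F$.*

*(b) If $(P,E)$ is admissible, then $P(M^*+E)$ has rank $k$, and the projector $Q$ onto its row space satisfies $\|M^*(I-Q)\|_2\le2\zeta$.*

*(c) If $Q'$ arises in the same way from a second admissible pair $(P',E')$, then*
$$\|M^*(Q-Q')\|_F\le\tfrac14\|(P-P')M^*\|_F+2\|E-E'\|_{(k)}.$$

Let $t^*=\min\{t\ge1:s_t\le\phi\}$, with $\min\emptyset=\infty$. For $t\ge1$, let $\Omega_t$ be the set of regular designs for which $t<t^*$ and $[E_j]\le\zeta$ for $1\le j<t$. The next lemma says that two such designs produce nearby iterates if they differ in a single direction. Primes mark quantities computed from the second design.

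**Lemma 6.** *(a) On $\Omega_t$ we have $\|S_j\|_2\le2\zeta$ and $s_j\le\sqrt k$ for $1\le j\le t$.*

*(b) Let $\operatorname{rank}B\le2$, $\|B\|_F=1$ and $\langle B,M^*\rangle=0$. Suppose two designs in $\Omega_t$ satisfy $A_i-A_i'\in\mathbb RB$ for all $i$. Then $\tilde Z=Z_t'-\langle B,Z_t'\rangle B$ satisfies*
$$\|Z_t-\tilde Z\|_F\le\frac{250}{\lambda_0}\max\{\zeta,[E_t],[E_t']\}.$$

**Lemma 7.** *If $C_1$ is large enough, then $\mathbb P(\Omega_t\cap\{[E_t]>\zeta\})\le2\cdot9^de^{-5d}$ for every $t\ge1$.*

We apply Lemma 7 to the first $k$ steps only. After that the uniform bounds suffice.

### Proof of Lemma 3

The main step is a concentration bound for sign-dependent weights, similar to the weight distribution condition of Hand and Voroninski (2018). Let $\psi'=1+\theta\operatorname{sgn}$. For $Z,D,W$ of rank at most $8k$, let $\Xi(Z,D,W)$ be
$$\frac1p\sum_i\psi'(\varepsilon_i+\langle A_i,Z\rangle)\langle A_i,D\rangle\langle A_i,W\rangle$$
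minus its expectation.

Fix $D,W$ of unit Frobenius norm. The variables $x_i=\langle A_i,D\rangle\langle A_i,W\rangle$ are subexponential with an absolute constant. Write $Z$ as a product of two factors with $8kd$ entries in total. By Lemma 2, for any design the vector $(\psi'(\varepsilon_i+\langle A_i,Z\rangle))_i\in[0,2]^p$ takes at most $K=(2ep/(kd))^{8kd}$ values as $Z$ varies.

Symmetrize with independent random signs, condition on the design, and bound the maximum over these $K$ vectors by the sum. This gives
$$\mathbb E\exp\Big(up\sup_Z|\Xi(Z,D,W)|\Big)\le2K\,\big(\mathbb E\cosh(4ux_1)\big)^p\le2Ke^{Cpu^2}$$
for $0\le u\le c$, where $c,C$ are absolute. For $\eta\le1/2$, Markov's inequality then yields $\mathbb P(\sup_Z|\Xi|>\eta/2)\le2Ke^{-c'p\eta^2}$.

Take a union bound over $D,W$ in a $1/6$-net from Lemma 1. There are at most $54^{16k(d+1)}$ pairs, and $p\eta^2=C_0^2kd\log(p/(kd))$. So for large $C_0$ the failure probability is at most $e^{-d}/4$.

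A difference of two matrices of rank at most $8k$ is a sum of two orthogonal matrices of rank at most $8k$, orthogonality being in the Frobenius inner product. Since $\Xi$ is bilinear in $(D,W)$, its supremum over unit $D,W$ is at most its maximum over the net plus $2\sqrt2/6<1/2$ times that supremum. Hence
$$|\Xi(Z,D,W)|\le\eta\|D\|_F\|W\|_F$$
for all $Z,D,W$ of rank at most $8k$. Property (R1) follows from
$$\langle N(Z)-N(Z'),W\rangle=\int_0^1\Xi\big(Z'+u(Z-Z'),\,Z-Z',\,W\big)\,du .$$
The same argument with $1$ in place of $\psi'$ gives (R2).

The matrix $N(0)=\frac1p\sum_i\psi(\varepsilon_i)A_i$ has independent centered Gaussian entries of variance at most $4\nu^2/p$. So (1) and $\|\cdot\|_{(4k)}\le2\sqrt k\|\cdot\|_2$ give (R3).

For unit vectors $x,y$, the variable $x^{\sf T}E_0y$ is a sum of two terms. One is an average of $p$ independent centered variables of subexponential norm $O(\chi)$. The other is a centered Gaussian of variance $\nu^2/p$. Bernstein's inequality and (1) give (R4). For large $C_0$, each of the four properties fails with probability at most $e^{-d}/4$. ∎

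### Proof of Lemma 4

Let $s=\|Z\|_F$ and $s'=\|Z'\|_F$. By (R1) and (R3),
$$\|N(Z)\|_{(4k)}\le\eta s+\xi\le\tfrac25\gamma\lambda_0^2s,$$
which gives the first bound.

The formula for $\lambda$ shows that $|u\lambda'(u)|\le1/2$ for $u>0$, and that any two values of $\lambda$ differ by at most $1$. Using the first fact when $s'\ge s/2$ and the second otherwise, we get $|\lambda(s)-\lambda(s')|\le2|s-s'|/s$. Now
$$E(Z)-E(Z')=\frac{N(Z)-N(Z')}{\lambda(s')}+\Big(\frac1{\lambda(s)}-\frac1{\lambda(s')}\Big)N(Z).$$
In the norm $\|\cdot\|_{(4k)}$, the two terms are at most $\frac15\gamma\|Z-Z'\|_F$ and $\frac45\gamma|s-s'|$. ∎

### Proof of Lemma 5

(a) Since $\sigma_k=1$, we can write $w=M^*z$ with $\|z\|_2\le\|w\|_2$. Hence $\|(I-P)w\|_2\le0.02\|w\|_2$, which proves the first claim. In particular, $PM^*$ has the same range as $P$, and its $k$-th singular value is at least $0.98$.

We have $(P-P')M^*=(I-P')PM^*+(P-P')(I-P)M^*$. Also $\|(I-P')P\|_F=\|P-P'\|_F/\sqrt2$, because the ranks are equal. Therefore
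$$\|(P-P')M^*\|_F\ge\big(0.98/\sqrt2-0.02\big)\|P-P'\|_F\ge\tfrac12\|P-P'\|_F .$$

(b) The $k$-th singular value of $P(M^*+E)$ is at least $0.9\cdot0.98-\zeta>0$. From $P(M^*+E)(I-Q)=0$ we get
$$(1+\mu)PM^*(I-Q)=-PE^\circ(I-Q).$$
By (a), $0.88\|M^*(I-Q)\|_2\le\zeta$.

(c) Subtracting $P'(M^*+E')(I-Q')=0$ from $P(M^*+E)(I-Q)=0$ gives
$$P(M^*+E)(Q-Q')=P(E-E')(I-Q')+(P-P')(M^*+E')(I-Q').$$
By (b), $\|(M^*+E')(I-Q')\|_2\le1.1\cdot2\zeta+\zeta=0.032$. Hence
$$0.88\|M^*(Q-Q')\|_F-0.01\|Q-Q'\|_F\le\|E-E'\|_{(k)}+0.032\|P-P'\|_F .$$
Apply (a) to $P$, and its transpose to $Q$. This gives
$$0.86\|M^*(Q-Q')\|_F\le\|E-E'\|_{(k)}+0.064\|(P-P')M^*\|_F,$$
which implies the claim. ∎

### Proof of Lemma 6

(a) For a regular design and $1\le j<t^*$, equation (2) and Lemma 4 give
$$\|E_j\|_{(k)}\le\gamma s_j,\qquad s_j\le2\|S_j\|_F.\tag{3}$$
Initially $\|S_1\|_2\le\|H-M_0\|_2+\|E_0\|_2\le2\|E_0\|_2\le2\zeta$.

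Suppose $\|S_j\|_2\le2\zeta$ for some $j\le t$. Then $s_j\le4\zeta\sqrt k\le\sqrt k$. Write $E_j=\mu_jM^*+E_j^\circ$ with $\|E_j^\circ\|_2=[E_j]$. Taking the norm $\|\cdot\|_{(k)}$ of $\mu_jM^*=E_j-E_j^\circ$ gives $|\mu_j|\chi\le\gamma\sqrt k+\sqrt k\,[E_j]$. Thus
$$|\mu_j|\le\gamma+[E_j].\tag{4}$$
If $j<t$, the pair $(P_j,E_j)$ is therefore admissible. By (2) and Lemma 5(b), $P_{j+1}$ is the projector onto the row space of $M_j$, and $\|S_{j+1}\|_2\le2\zeta$. This completes the induction.

(b) Since $B$ is orthogonal to $M^*$ and has nuclear norm at most $\sqrt2$,
$$|\langle X,B\rangle|\le\sqrt2\,[X]\quad\text{for all }X.\tag{5}$$
For $1\le j\le t$ put
$$y_j=\max\{\zeta,[E_j],[E_j']\},\quad a_j=\|S_j-S_j'\|_F,\quad c_j=\|E_j-E_j'\|_{(k)},\quad D_j=\|Z_j-Z_j'\|_F .$$
Then $y_j=\zeta$ for $j<t$, and $|\mu_j'|\le2y_j$ by (4). By (2),
$$Z_j'=(1+\mu_j')S_j'-\mu_j'M^*-P_j'E_j'^\circ.$$
So (5) gives
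$$|\langle B,Z_j'\rangle|\le\sqrt2\big(2\zeta(1+2y_j)+y_j\big)\le5y_j.\tag{6}$$

*The perturbations.* Let $W$ have rank at most $k$ and unit Frobenius norm, and put $W_\perp=W-\langle W,B\rangle B$. By (5), $|\langle E_j-E_j',B\rangle|\le3y_j$. For the other component,
$$\langle E_j-E_j',W_\perp\rangle=\langle E(Z_j)-E(Z_j'),W_\perp\rangle+\frac{\langle G(Z_j')-G'(Z_j'),W_\perp\rangle}{\lambda(s_j')}.$$
The first term is at most $\gamma D_j$ by Lemma 4. In the second, $\langle A_i,W_\perp\rangle=\langle A_i',W_\perp\rangle$ and $\psi$ is 2-Lipschitz. Its numerator is therefore at most
$$2|\langle B,Z_j'\rangle|\cdot\frac1p\sum_i|\langle A_i-A_i',B\rangle|\,|\langle A_i,W_\perp\rangle|\le2\cdot5y_j\cdot2\sqrt2\cdot\sqrt2=40y_j,$$
by (6), Cauchy–Schwarz and (R2) for both designs. Hence
$$c_j\le\gamma D_j+43y_j/\lambda_0.\tag{7}$$

*The iterates.* By (2),
$$M_j-M_j'=P_j(E_j-E_j')+(P_j-P_j')\big((1+\mu_j')M^*+E_j'^\circ\big).$$
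Lemma 5(a) gives $D_j\le c_j+(1+4y_j)a_j$. With (7), this yields
$$(1-\gamma)D_j\le43y_j/\lambda_0+(1+4y_j)a_j.\tag{8}$$
For $j<t$, (7) and (8) imply $c_j\le a_j/8+44\zeta/\lambda_0$. Lemma 5(c) then gives
$$a_{j+1}\le a_j/2+88\zeta/\lambda_0.\tag{9}$$

*The initialization.* Both designs produce the same observations, because $B\perp M^*$. Hence $E_0-E_0'$ is a multiple of $B$, and its Frobenius norm is at most $3\zeta$ by (5). Let $P_0$ project onto the row space of $M_0$, and put $a_0=\|M^*(P_0-P_0')\|_F$. We have
$$M_0=P_1(M^*+E_0)=(M^*+E_0)P_0.$$
The pair $(P_1,E_0)$ is admissible. By Lemma 5(b), so is $(P_0,E_0^{\sf T})$ for the transposed problem. Applying Lemma 5(c) to both gives $a_0\le a_1/4+6\zeta$ and $a_1\le a_0/4+6\zeta$. Thus $a_1\le8\zeta$.

By (9), $a_t\le176\zeta/\lambda_0$. Now (8) gives $D_t\le230y_t/\lambda_0$, and adding (6) proves the claim. ∎

### Proof of Lemma 7

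Let $u_1,v_1$ be top singular vectors of $M^*$. For $(x,y)\in\mathcal N$ set
$$B_{xy}=xy^{\sf T}-\frac{x^{\sf T}M^*y}{\sigma_1}\,u_1v_1^{\sf T}.$$
This matrix has rank at most $2$, has Frobenius norm at most $2$, and is orthogonal to $M^*$. Moreover $\langle X,B_{xy}\rangle=x^{\sf T}(X-\mu M^*)y$, where $\mu=u_1^{\sf T}Xv_1/\sigma_1$ does not depend on $(x,y)$. Let $\mathcal B$ consist of the nonzero $B_{xy}$, normalized. By (1),
$$[X]\le4\max_{B\in\mathcal B}|\langle X,B\rangle|.$$
It therefore suffices to show, for each $B\in\mathcal B$, that the event
$$\mathcal F_B=\Omega_t\cap\big\{[E_t]>\zeta,\ |\langle E_t,B\rangle|\ge[E_t]/4\big\}$$
has probability at most $2e^{-5d}$.

Write $A_i=A_i^\perp+g_iB$ with $A_i^\perp\perp B$. The vector $g$ is standard Gaussian and independent of $(A_i^\perp)_i$. Fix $(A_i^\perp)_i$, and let $\Gamma$ be the set of $g$ for which $\mathcal F_B$ occurs. By Fubini's theorem, it suffices to bound the Gaussian measure of $\Gamma$. We may assume that $\Gamma$ is nonempty.

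Choose a point $g'\in\Gamma$ with $[E_t']\le2\inf_\Gamma[E_t]$. This is possible because the infimum is at least $\zeta$. Form $\tilde Z$ from $g'$ as in Lemma 6. It is a fixed matrix of rank at most $4k$, orthogonal to $B$, with $\|\tilde Z\|_F\le\sqrt k$.

For every $g\in\Gamma$, Lemma 6 gives $\|Z_t-\tilde Z\|_F\le500[E_t]/\lambda_0$. Lemma 4, applied to the design given by $g$, then yields
$$|\langle E(\tilde Z),B\rangle|\ge\frac{[E_t]}4-\frac{500\gamma}{\lambda_0}[E_t]=\frac{[E_t]}8>\frac\zeta8 .$$
Since $\tilde Z\perp B$, every $g\in\Gamma$ therefore satisfies
$$\Big|\frac1p\sum_i\psi\big(\varepsilon_i+\langle A_i^\perp,\tilde Z\rangle\big)g_i\Big|>\frac{\lambda_0\zeta}8.\tag{10}$$
The coefficients in (10) do not depend on $g$. By (R2) for the design given by $g'$, this Gaussian linear form has variance at most
$$\frac4p\big(\nu+\sqrt{2k}\big)^2\le\frac{12(\nu^2+\chi^2)}p\le\frac{12}{C_1d}.$$
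For large $C_1$, the set of $g$ satisfying (10) has measure at most $2e^{-5d}$. ∎

### Proof of Theorem 1

Write $\delta=\delta_{2k}$, $f(Z)=F(M^*-Z)$, $\ell=w_-(1-\delta)$ and $u=w_+(1+\delta)$. Since $\delta\le1/6$, we have $u/\ell\le1.4\tau$. For $Z,W$ of rank at most $2k$,
$$\ell\|Z\|_F^2\le f(Z)\le u\|Z\|_F^2,\qquad|\langle\nabla f(Z),W\rangle|\le2\sqrt{uf(Z)}\,\|W\|_F,$$
$$f(Z-W)\le f(Z)-\langle\nabla f(Z),W\rangle+u\|W\|_F^2 .$$
These follow from the RIP, weighted Cauchy–Schwarz, and the fact that $\rho_\omega'$ is $2w_+$-Lipschitz. By homogeneity, $\langle\nabla f(Z),Z\rangle=2f(Z)$.

The initial estimate is standard (Wei et al. 2016). From $\|H-M_0\|_F\le\|H-M^*\|_F$ we get
$$s_0^2\le2|\langle H-M^*,Z_0\rangle|\le2\delta\chi s_0,$$
by the RIP on the span of $M^*$ and $M_0$. Monotonicity gives $f(Z_t)\le4u\delta^2\chi^2$ for all $t$.

Fix $t\ge1$ and write $Z=Z_t$, $P=P_t$, $Q=P_{t+1}$. Decompose
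$$Z=PZ+D+R,\qquad D=(I-P)ZQ,\qquad R=(I-P)Z(I-Q).$$
Since $M_t=PM_t=M_tQ$, we have $(I-P)M^*=(I-P)Z$ and $M^*(I-Q)=Z(I-Q)$. With $\dagger$ denoting the pseudoinverse,
$$R=(I-P)M^*\cdot(M^*)^\dagger\cdot M^*(I-Q),\qquad\text{so}\qquad\|R\|_F\le\|Z\|_F^2\le f(Z)/\ell .$$
It follows that
$$|\langle\nabla f(Z),R\rangle|\le4\delta\chi\,\frac u\ell\,f(Z)\le f(Z).$$
Optimality of $M_t$ gives $\langle\nabla f(Z),PZ\rangle=0$. Therefore $\langle\nabla f(Z),D\rangle\ge f(Z)$.

The matrix $M_t+hD$ is feasible at step $t+1$, and $\|D\|_F^2\le f(Z)/\ell$. With $h=\ell/(2u)$,
$$f(Z_{t+1})\le\Big(1-h+\frac{h^2u}\ell\Big)f(Z_t)\le\Big(1-\frac1{6\tau}\Big)f(Z_t).$$
Hence $s_{2T}\le2\delta\chi\sqrt{u/\ell}\,\big(1-\frac1{6\tau}\big)^{T-1/2}\le\frac1{2\sqrt\tau}\big(1-\frac1{6\tau}\big)^T$. ∎

### Proof of Theorem 2

Replacing each $A_i$ by $-A_i$ exchanges $\omega$ with $1-\omega$, so assume $\omega\ge1/2$. Let $\mathcal H=\sum_iA_i\otimes A_i$. Then $H=\mathcal HM^*$ and $\delta_{2k}\le\|\mathcal H-I\|$. The function $f(Z)=F(M^*-Z)/(2w_-)$ has gradient
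$$\nabla f(Z)=\mathcal HZ+(\tau-1)\sum_i\max(\langle A_i,Z\rangle,0)\,A_i.\tag{11}$$
In each construction $\mathcal H$ is positive definite. So $f$ is strictly convex, and the first-order condition determines each step. We may rotate and rescale $M^*$ freely. Matrices are padded with zeros as needed. We prove (a) with $C_*=2\cdot10^6$.

**Part (a) for $\tau\ge10^6$.** Let $h=10/\sqrt{\tau-1}\le1/50$, and scale so that $\sigma_k=1+h^2$. With $D=\operatorname{diag}(\sigma_1,\dots,\sigma_{k-1})$, take
$$M^*=D\oplus\begin{pmatrix}1&h\\h&h^2\end{pmatrix},\quad M_1=D\oplus\begin{pmatrix}1-4h&0\\h&0\end{pmatrix},\quad M_2=D\oplus\begin{pmatrix}1-h&0\\0&0\end{pmatrix}.$$
We construct measurements for which $M_1$ and $M_2$ are the first two iterates, with gradients
$$G_1=0\oplus\begin{pmatrix}5h&0\\20h-5&0\end{pmatrix},\qquad G_2=0\oplus\begin{pmatrix}0&0\\0&4\end{pmatrix}.$$

Let
$$\Delta=0\oplus\frac{4h^2}{1-4h}\begin{pmatrix}0&0\\1&h\end{pmatrix}.$$
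Then $M^*+\Delta$ has rank $k$ and the same column space as $M_1$. Choose $\mathcal H-I$ to be the multiple of a Householder reflection of $\mathbb R^{m\times n}$ that sends $M^*$ to $\Delta$. This operator is self-adjoint, and
$$\|\mathcal H-I\|=\frac{\|\Delta\|_F}{\|M^*\|_F}\le\frac{5h^2}\chi\le\min\Big\{\frac1{500},\frac{C_*}{\tau\chi}\Big\}.$$

For $Z_j=M^*-M_j$, direct computation gives
$$\|Z_1\|_F^2=(17+h^2)h^2,\qquad\|Z_2\|_F^2=(3+h^2)h^2,\qquad\langle Z_1,Z_2\rangle=(5+h^2)h^2,$$
$$\langle G_1,Z_1\rangle=20h^2,\qquad\langle G_1,Z_2\rangle=25h^2-5h,\qquad\langle G_2,Z_1\rangle=\langle G_2,Z_2\rangle=4h^2 .$$
Inserting $\mathcal H$ changes each inner product in the first line by at most $0.04h^2$. Hence the matrices $R_j=G_j-\mathcal HZ_j$ satisfy
$$\langle R_j,Z_j\rangle\ge0.9h^2,\qquad\langle R_1,Z_2\rangle<0,\qquad\langle R_2,Z_1\rangle<0,\qquad\|R_j\|_F\le6 .$$
Define the first two measurements by
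$$A_j=\frac{R_j}{\sqrt{(\tau-1)\langle R_j,Z_j\rangle}},\qquad j=1,2.$$
Then $\|A_j\|_F^2\le0.4$, so $\Sigma=\mathcal H-A_1\otimes A_1-A_2\otimes A_2$ is positive definite. By the signs above, $\langle Z_1,\Sigma Z_2\rangle\ge\langle Z_1,\mathcal HZ_2\rangle>0$. Thus $\Sigma^{1/2}Z_1$ and $\Sigma^{1/2}Z_2$ form an acute angle, and both have nonpositive coordinates in some orthonormal basis $(O_i)$ of $\mathbb R^{m\times n}$. Take the matrices $\Sigma^{1/2}O_i$ as the remaining measurements.

These measurements have Gram operator $\mathcal H$, and only $A_j$ has a positive residual at $Z_j$. By (11), $\nabla f(Z_j)=\mathcal HZ_j+R_j=G_j$.

The algorithm starts from the column space of $M_1$. The columns of $G_1$ are orthogonal to that space, so the first iterate is $M_1$. The matrices $M_1$ and $M_2$ have the same row space, and the rows of $G_2$ are orthogonal to it, so the second iterate is $M_2$. The columns of $G_2$ are also orthogonal to the column space of $M_2$. All later iterates therefore equal $M_2\ne M^*$.

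**Part (a) for $\tau<10^6$.** Now $\chi>2$, and in particular $k\ge2$. Take $\sigma_k=1$ and $M^*=D+J$, where $D=\operatorname{diag}(\sigma_1,\dots,\sigma_{k-1})$ and $J=e_ke_k^{\sf T}$. With $K=e_{k+1}e_{k+1}^{\sf T}$, set
$$\mathcal H=I+\chi^{-2}(M^*\otimes K+K\otimes M^*)-\chi^{-1}J\otimes J .$$
Then $\|\mathcal H-I\|\le2/\chi\le C_*/(\tau\chi)<1$. Also $\mathcal HM^*=D+(1-\chi^{-1})J+K$, so $M_0=D+K$.

Choose $M_1=\alpha D+\beta K$ so that $\mathcal H(M^*-M_1)$ is orthogonal to $D$ and $K$. This means
$$\alpha+\chi^{-2}\beta=1,\qquad(1-\chi^{-2})\alpha+\beta=1,$$
which forces $\alpha,\beta\ne0$. Since $\mathcal H$ preserves the span of $D,J,K$, the matrix $\mathcal HZ_1$ is a multiple of $J$.

Take the measurements $\pm\mathcal H^{1/2}O_i$ for any orthonormal basis $(O_i)$, with signs that make all residuals at $Z_1$ nonpositive. By (11), $\nabla f(Z_1)$ is a multiple of $J$. Its columns and rows are orthogonal to those of $M_1$, so every iterate equals $M_1\ne M^*$.

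**Part (b).** Let
$$M^*=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad B=\frac1{\sqrt3}\begin{pmatrix}1&1\\1&0\end{pmatrix},$$
and let $O_1,O_2,O_3$ be an orthonormal basis of $B^\perp$. Use the seven measurements $\pm O_i/\sqrt2$ and $-\sqrt{1-\delta}\,B$. Then $\mathcal H=I-\delta B\otimes B$. The initial column space is spanned by $(1,x_0)^{\sf T}$, where $x_0=-\delta/3+O(\delta^2)$.

On the half-space where $z=\langle B,Z\rangle>0$,
$$F(M^*-Z)=\tfrac12\big(\|Z\|_F^2-\beta z^2\big),\qquad\beta=1-2w_-(1-\delta)\in(0,1).$$
Let $P$ project onto $(1,x)^{\sf T}$, with $x<0$ small. Subject to $M=PM$, this quadratic is minimized at
$$M=P(M^*-\beta zB),\qquad z=\frac{x^2-x}{\sqrt3\,(1+x^2)(1-\beta\|PB\|_F^2)}>0 .$$
Since $z>0$ and $F$ is convex, this matrix also minimizes $F$ under the constraint. Its distance from $M^*$ is of exact order $|x|$. As $\|PB\|_F^2=2/3+O(x)$, its row space is spanned by $(1,y)$, where
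$$y=\frac{-\beta z/\sqrt3}{1-\beta z(1+x)/\sqrt3}=rx\,(1+O(x)),\qquad r=\frac\beta{3-2\beta}.$$
The implied constant is absolute, and $w_-\le1-r\le6w_-$ for $\delta\le1/2$.

The instance is invariant under transposition, so every step applies the same map $x\mapsto y$. For small $\delta$, the slopes stay negative and tend to zero, and the ratio of successive slopes tends to $r$. Hence
$$\lim_T\|M^{(T)}-M^*\|_F^{1/T}=r^2\ge1-12w_-\ge1-12/\tau .\qquad∎$$

### Proof of Theorem 3

We have $2k\cdot9^de^{-5d}\le e^{-d}$. So by Lemmas 3 and 7, with probability at least $1-2e^{-d}$ the design is regular and none of the events $\Omega_t\cap\{[E_t]>\zeta\}$ with $t\le k$ occurs. Fix such a design.

*The subspaces remain close.* By induction, $\Omega_t$ holds for all $t\le k$ with $t<t^*$. Lemma 6(a) gives $\|S_t\|_2\le2\zeta$ for these $t$.

Multiplying the first identity in (2) on the right by $I-P_{t+1}$ gives $P_tS_{t+1}=-P_tE_t(I-P_{t+1})$. By Lemma 5(a),
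$$\|S_t\|_2\le2\zeta\quad\Longrightarrow\quad\|S_{t+1}\|_F\le2\|E_t\|_{(k)}.\tag{12}$$
If also $t<t^*$, then (3) gives $\|S_{t+1}\|_F\le4\gamma\|S_t\|_F\le\frac12\|S_t\|_F$. So if $k<t^*$, then
$$\|S_k\|_F\le2^{1-k}\cdot2\zeta\sqrt k\le2\zeta,$$
and the same contraction preserves this bound until time $t^*$. Thus $\|S_t\|_2\le2\zeta$ for all $1\le t<t^*$.

*Convergence up to time $t^*$.* By (R1) and (R3), $\|E_t\|_{(k)}\le(\eta s_t+\xi)/\lambda_0$ for all $t\ge1$. With (2), this gives $s_t\le2\|S_t\|_F+2\xi/\lambda_0$. Put $r=4\eta/\lambda_0\le1/2$. By (12),
$$s_{t+1}\le rs_t+6\xi/\lambda_0\qquad(1\le t<t^*).$$
By (R4), $s_1\le4\sqrt k\|E_0\|_2+2\xi/\lambda_0\le r\chi+6\xi/\lambda_0$. Therefore
$$s_t\le r^t\chi+12\xi/\lambda_0\qquad(1\le t\le t^*).\tag{13}$$

*Later iterates.* Let $Z$ have rank at most $2k$, and put $s=\|Z\|_F$. Integrating $\langle G(uZ),Z\rangle$ over $u\in[0,1]$, and using (R1), (R3) and $\xi\le\phi$, we obtain
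$$\frac{\lambda_0}4s^2-\phi s\le L(Z)-L(0)\le2s^2+\phi s .$$
For $t>t^*$, monotonicity gives $L(Z_t)\le L(Z_{t^*})\le L(0)+3\phi^2$. Hence
$$s_t\le6\phi/\lambda_0\qquad(t>t^*).\tag{14}$$

Take $t=2T$ in (13) and (14). Both $\xi$ and $\phi$ are multiples of $\nu\sqrt{kd/p}$, and $r^2$ is a multiple of $\frac{kd}p\log\frac p{kd}$, with factors depending only on $\lambda_0$. This determines $C_2$. Increasing $C_1$ if necessary makes $\varrho\le1/4$. ∎
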